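\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hL}{\hat{L}}

\title{Follow-the-Perturbed-Leader Is Minimax Optimal on Every Matroid\\ and Adapts to the Competitive Arms in Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
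This paper asks whether Follow-the-Perturbed-Leader (FTPL) is optimal for each individual action set in matroid semi-bandit problems. \citet{ch25} proved an $O(\sqrt{mdT})$ adversarial regret bound for FTPL when any $m$ of $d$ base-arms may be chosen, and the same bound was recently obtained for matroids of rank $m$. On a given matroid, this rate can exceed the minimax regret by a polynomial factor. We determine the adversarial minimax regret of every matroid at every horizon up to a universal constant, and show that one FTPL policy attains it in all cases. The policy adds a Gaussian variable to the Pareto perturbation and uses the learning rate $1/\sqrt t$, with no tuning. It also adapts to an unknown set $S$ of competitive base-arms. If each base-arm $i\notin S$ is worse than those in $S$ by a gap $\Delta_i$, while the losses within $S$ are adversarial, then its regret is of the order of the minimax regret of the matroid restricted to $S$, plus $\sum_{i\notin S}\log(e|S|T)/\Delta_i$.
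\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly picks a feasible subset of $d$ base-arms, pays the sum of their losses, and sees the loss of each base-arm that it picked. Its pseudo-regret compares its expected total loss over $T$ rounds with that of the best fixed subset. We consider feasible subsets that are the bases of a matroid of rank $m$ \citep{kveton14}. Examples are all subsets of size $m$ (the size-invariant or $m$-set problem), selections with a quota for each category, and spanning trees of a network.

In the adversarial setting, mirror descent has regret $O(\sqrt{mdT})$, and some action sets force this rate \citep{abl14}. Other action sets are much easier. For $m$-sets with $m=d-1$, for example, the optimal rate is $\sqrt{T\log d}$ rather than $d\sqrt T$. \citet{zlw19} gave an upper bound for Follow-the-Regularized-Leader (FTRL) that depends on the action set. They proved it tight for $m$-sets and the hypercube, and noted that no general lower bound of this kind was known. Their policy also has logarithmic regret in the stochastic setting, a combination called Best-of-Both-Worlds (BOBW).

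FTRL solves a convex program in every round, whereas Follow-the-Perturbed-Leader (FTPL) on a matroid only runs the greedy algorithm. With heavy-tailed perturbations, FTPL is BOBW for multi-armed bandits \citep{hit23,lee24}. \citet{ch25} proved the $O(\sqrt{mdT})$ bound for $m$-sets with Pareto perturbations. The later guarantees for $m$-sets and matroids, reviewed below, still describe the adversarial regret through $m$ and $d$ only.

\paragraph{Contributions of This Paper}
Let $P$ be the convex hull of the bases of a matroid $\M$, and define
\begin{equation}\label{eq:G}
G_T(\M)=\max_{x\in P}\sum_{i=1}^d\min\Big\{\sqrt{Tx_i},\ Tx_i,\ (1-x_i)\sqrt{T\log\tfrac{e}{1-x_i}},\ T(1-x_i)\Big\}.
\end{equation}
First, we show that the adversarial minimax regret is $\Theta(G_T(\M))$ for all $\M$ and all $T\ge1$, and that a single FTPL policy attains it (Theorem~\ref{thm:main}). Its perturbation and learning rate do not depend on $\M$, $m$, $d$ or $T$.

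Second, we show that this optimality is local (Theorem~\ref{thm:local}). Suppose that only the base-arms in an unknown set $S$ are competitive, and that their losses are adversarial. Then the same policy matches the minimax regret of a learner who is told $S$, up to a constant factor and a logarithmic term. The choice $S=[d]$ gives the adversarial setting. Taking $S$ to be a single base covers the stochastic setting with a unique optimum. The theorem covers the sets in between as well, and allows corruption.

The main tool is an inequality that bounds the stability of FTPL, summed over the base-arms, by a concave function of the current selection probabilities (Lemma~\ref{lem:sum}).

\subsection{Related Work}

\subsubsection{FTPL for $m$-Sets and Matroids}
\citet{zhan25} analyzed Fr\'echet perturbations on $m$-sets. \citet{clkh26} obtained $O(\sqrt{mdT})$ regret on $m$-sets for both Fr\'echet and Pareto perturbations. With shape $2$ and a unique optimal action $a^*$, they also obtained the stochastic bound $O(\sum_{i\notin a^*}\log T/\Delta_i+m^3d/\Delta_{\min})$.

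The closest work is \citet{ch26}, which extends both bounds to matroids. We replace $\sqrt{mdT}$ by the minimax regret of the given matroid, and $m^3d/\Delta_{\min}$ by $\sum_{i\notin a^*}\log(em)/\Delta_i$. As in these papers and \citet{hit23}, we control stability through a ratio $J_i/\phi_i$. \citet{ch26} bound this ratio by selection probabilities in auxiliary problems with equalized losses. We bound the sum of the ratios by the actual selection probabilities, and this is what makes the local result possible.

\subsubsection{Bounds That Depend on the Action Set or the Environment}
For $m$-sets and large $T$, the minimax rate is known for every $m$ \citep{koolen10,lattimore18,zlw19}, and is attained by FTRL with a parameter tuned to $m/d$. On general matroids, the bound of \citet{zlw19} can be loose for every value of that parameter (Remark~\ref{rem:examples}). Logarithmic stochastic regret on matroids is known for other policies \citep{kveton14,ito21a}.

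The idea of treating probabilities near $0$ as a bandit problem and probabilities near $1$ as a full-information problem is due to \citet{zlw19}. \citet{lee25} studied perturbations with different left and right tails in multi-armed bandits, and suggested sums of perturbations as an analogue of hybrid regularizers. Gaussian perturbations are classical under full information \citep{abernethy14}.

For prediction with expert advice, adaptation to an unknown set of competitive experts was studied by \citet{bilodeau23} and \citet{negrea21}. Our function $y\sqrt{\log(e/y)}$ is close to the regularizer in the latter paper. The proof of Theorem~\ref{thm:local} uses the self-bounding technique \citep{zs21}. It also compares the policy with its restriction to $S$, a step related to the treatment of multiple optimal arms by \citet{ito21b} and to the best-case lower bounds of \citet{guzman21}.

\section{Problem Setup}

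Let $\M$ be a matroid of rank $m\ge 1$ on $[d]$, and identify subsets of $[d]$ with their indicator vectors. The action set $\mathcal A$ is the set of bases of $\M$, and $P$ is its convex hull. We assume that each base-arm lies in some base. Standard facts on matroids can be found in \citet{oxley11}.

In round $t$, the environment chooses $\ell_t\in[0,1]^d$ and the learner chooses $a_t\in\mathcal A$. The learner pays $\ip{\ell_t}{a_t}$ and observes $\ell_{t,i}$ for $i\in a_t$. Let $\cH_t$ be the history before round $t$. The loss $\ell_t$ may depend on $\cH_t$, but given $\cH_t$ it is independent of the learner's random draws in round $t$. Write $\mu_t=\E[\ell_t\mid\cH_t]$. The pseudo-regret is
\[
\R(T)=\E\sum_{t=1}^T\ip{\ell_t}{a_t-a^*},\qquad a^*\in\arg\min_{a\in\mathcal A}\E\sum_{t=1}^T\ip{\ell_t}{a}.
\]
The minimax regret $\R_T^*(\M)$ is the infimum over policies of the supremum of $\R(T)$ over environments. These policies may depend on $\M$ and $T$.

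A set $S\subseteq[d]$ is \emph{spanning} if it contains a base. The restriction $\M|S$ then has as its bases the bases of $\M$ contained in $S$, and we write $P_S\subseteq P$ for their convex hull. An \emph{$S$-completion} of a base $a$ is a base $a'$ with $a\cap S\subseteq a'\subseteq S$. One always exists, by the augmentation property.

Let $\Delta_i\in(0,1]$ for $i\notin S$, and let $C\ge0$. We call the environment \emph{$(S,\Delta,C)$-separated} if there are random variables $c_t\ge0$ with $\E\sum_{t\le T}c_t\le C$ such that, almost surely,
\begin{equation}\label{eq:sep}
\ip{\mu_t}{a-a'}\ \ge\sum_{i\in a\setminus S}\Delta_i-c_t
\end{equation}
for every $t\le T$, every base $a$ and every $S$-completion $a'$ of $a$. This includes the following cases.
\begin{itemize}
\item Every environment is separated with $S=[d]$ and $C=0$.
\item If $\mu_{t,i}\ge\Delta_i+\max_{j\in S}\mu_{t,j}$ for all $t$ and all $i\notin S$, then \eqref{eq:sep} holds with $C=0$. The losses within $S$ are otherwise arbitrary.
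\item Suppose that $\mu_t=\mu$ and that the optimal base $a^*$ is unique. Then \eqref{eq:sep} holds with $S=a^*$, $C=0$ and the usual gaps $\Delta_i=\min_{a\ni i}\ip{\mu}{a-a^*}$. Indeed, there is a bijection $\pi:a\setminus a^*\to a^*\setminus a$ such that each $a^*-e_{\pi(i)}+e_i$ is a base \citep{brualdi69}, and so $\mu_i-\mu_{\pi(i)}\ge\Delta_i$. If the means are corrupted, one can keep $S$ and $\Delta$ and take $c_t=2\max_a|\ip{\mu_t-\mu}{a}|$.
\end{itemize}

\subsection{Follow-the-Perturbed-Leader}

For $v\in\mathbb R^d$, let $A(v)\in\arg\max_{a\in\mathcal A}\ip va$ be the output of the greedy algorithm. It scans the base-arms in decreasing order of $v_i$, with ties going to the smaller index, and keeps each base-arm that is not spanned by those scanned earlier.

Let $\mathcal D$ be the distribution of
\[
r=\xi+\gamma/3\in\mathbb R^d,
\]
where all coordinates of $\xi$ and $\gamma$ are independent, $\gamma_i$ is standard normal, and $\xi_i$ is Pareto with shape $2$. Thus $\xi_i$ has distribution function $F(x)=1-x^{-2}$ for $x\ge1$ and $F(x)=0$ for $x<1$. Throughout the paper, FTPL means the following policy, started from $\hL_1=0$ and run with $\eta_t=1/\sqrt t$.
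\begin{enumerate}
\item Draw $r_t\sim\mathcal D$ and play $a_t=A(r_t-\eta_t\hL_t)$.
\item For $i\in a_t$, compute $K_{t,i}$ by geometric resampling and set $\hl_{t,i}=K_{t,i}\ell_{t,i}$. For $i\notin a_t$, set $\hl_{t,i}=0$.
\item Set $\hL_{t+1}=\hL_t+\hl_t$.
\end{enumerate}
We write
\[
\phi(\lambda)=\E_{r\sim\mathcal D}[A(r-\lambda)]\in P,\qquad w_t=\phi(\eta_t\hL_t),\qquad w_t^+=\phi(\eta_t\hL_{t+1}).
\]

\subsection{Geometric Resampling}

Geometric resampling \citep{nb16} draws fresh perturbations $r'\sim\mathcal D$ until every $i\in a_t$ has appeared in $A(r'-\eta_t\hL_t)$. It sets $K_{t,i}$ to the number of the first draw in which $i$ appears. Given $\cH_t$, $\ell_t$ and $a_t\ni i$, the variable $K_{t,i}$ is geometric with mean $1/w_{t,i}$ and second moment $(2-w_{t,i})/w_{t,i}^2$. Hence
\begin{equation}\label{eq:moments}
\E[\hl_{t,i}\mid\cH_t]=\mu_{t,i},\qquad \E[\hl_{t,i}^2\mid\cH_t]\le 2/w_{t,i}.
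\end{equation}
The expected number of draws in a round is at most $\sum_i w_{t,i}/w_{t,i}=d$.

\section{Regret Bounds}

This section states the results and the decomposition used for the upper bounds. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal. We have not optimized the explicit ones.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every matroid $\M$, every $T\ge1$ and every environment, FTPL satisfies
\[
\R(T)\le480\,G_T(\M).
\]
Conversely, $\R_T^*(\M)\ge G_T(\M)/1604$ for every $\M$ and every $T\ge1$.
\end{theorem}

\begin{theorem}\label{thm:local}
Let $S$ be spanning and let the environment be $(S,\Delta,C)$-separated. Then FTPL, which is not given $S$, $\Delta$ or $C$, satisfies
\[
\R(T)\le O\Big(\R_T^*(\M|S)+\Lambda+\sqrt{C\Lambda}\Big),\qquad\text{where}\quad\Lambda=\sum_{i\notin S}\frac{\log(e|S|T)}{\Delta_i}.
\]
In particular, $\R(T)\le O(\sum_{i\notin a^*}\log(emT)/\Delta_i)$ in the stochastic setting with a unique optimal base.
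\end{theorem}

We rewrite \eqref{eq:G} in the form used in the proofs. Let $g(y)=y\sqrt{\log(e/y)}$ on $[0,1]$, with $g(0)=0$. For $h\ge1$, define
\[
f_h(x)=\min\{\sqrt x,hx\},\qquad g_h(y)=\min\{g(y),hy\},\qquad\psi_h(x)=\min\{f_h(x),g_h(1-x)\},
\]
\[
\Psi_h(x)=\sum_{i=1}^d\psi_h(x_i),\qquad\Gamma_h(\M)=\max_{x\in P}\Psi_h(x).
\]
Then $G_T(\M)=\sqrt T\,\Gamma_{\sqrt T}(\M)$, and $\Gamma_h$ is nondecreasing in $h$. The function $\psi_h$ is concave by Lemma~\ref{lem:elem}. Since $\psi_h(0)=0$, we also have $\Gamma_h(\M|S)=\max_{x\in P_S}\Psi_h(x)$.

\begin{remark}[Comparison with earlier bounds]\label{rem:examples}
The Cauchy--Schwarz inequality gives $G_T(\M)\le\sqrt{mdT}$. For $m$-sets, symmetry and concavity show that the maximum in \eqref{eq:G} is attained at $x_i=m/d$. Therefore
\[
G_T=\begin{cases}
\Theta\big(\min\{\sqrt{mdT},\,mT\}\big),&m\le d/2,\\[2pt]
\Theta\big((d-m)\min\{\sqrt{T\log(ed/(d-m))},\,T\}\big),&d/2<m<d.
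\end{cases}
\]

The quantity $G_T$ is additive over direct sums, which gives polynomial gains even when $m\ll d$. Suppose that the learner picks one base-arm from each of $m-1$ pairs and one from a group of $m^2$. Then $G_T=O(m\sqrt T)$, while $\sqrt{mdT}\ge m^{3/2}\sqrt T$.

The FTRL bound of \citet[Theorem~1]{zlw19}, with parameter $\beta\in(0,1]$, is of order
\[
\sqrt T\,\max_{x\in P}\Big\{\sum_{i\notin a^*}\sqrt{x_i}+\sum_{i\in a^*}(1-x_i)\big(\beta^{-1}-\beta\log(1-x_i)\big)\Big\}.
\]
Suppose that the learner picks one base-arm from each of $n$ pairs and all but one from a group of $\lceil e^{n^2}\rceil$. For every $\beta$, the maximum is at least $n/(2\beta)+\beta n^2/2\ge n^{3/2}$, while $G_T=O(n\sqrt T)$.
\end{remark}

\begin{remark}[The first term of Theorem~\ref{thm:local} is necessary]
Let all $\Delta_i\le1/2$. Take any environment for $\M|S$, halve its losses, and give loss $1$ to the base-arms outside $S$. The result is $(S,\Delta,0)$-separated. Replacing an action by an $S$-completion does not increase the loss and hides no information. Hence no policy can guarantee regret below $\R_T^*(\M|S)/2$ on separated environments. If a stochastic environment has several optimal bases, Theorem~\ref{thm:local} retains this term, and we do not claim logarithmic regret in that case.
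\end{remark}

\subsection{Regret Decomposition}

Fix a spanning set $S$, and define
\[
k=d-|S|,\qquad \omega(x)=\sum_{i\notin S}\Big(\sqrt{x_i}+x_i\sqrt{\log|S|}\Big).
\]
For Theorem~\ref{thm:main} we take $S=[d]$, so that $k=0$ and $\omega=0$. The next lemma is proved in Section~\ref{sec:decomp}.

\begin{lemma}\label{lem:decomp}
Let
\begin{equation}\label{eq:B}
B_T=\sum_{t=1}^T\E\ip{\hl_t}{w_t-w_t^+}+4\sum_{t=1}^T\eta_t\,\E\,\omega(w_t).
\end{equation}
In every environment,
\begin{equation}\label{eq:dec1}
\R(T)\le B_T+12\,G_T(\M|S)+6\sqrt T\,|a^*\setminus S|.
\end{equation}
In an $(S,\Delta,C)$-separated environment we also have
\begin{equation}\label{eq:dec2}
Q:=\sum_{t=1}^T\sum_{i\notin S}\Delta_i\,\E w_{t,i}\le B_T+C.
\end{equation}
\end{lemma}

The first sum in \eqref{eq:B} is the stability term. The usual self-bounding argument starts from $Q\le\R(T)+C$. That inequality is not available here, because the regret accumulated within $S$ can be negative. Inequality \eqref{eq:dec2} takes its place.

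\section{Stability of Arm-selection Probability}\label{sec:stab}

This section states the lemmas on the stability term and derives the upper bounds from them. The lemmas are proved in Section~\ref{sec:stabproof}.

\subsection{General Tools for Analysis}

A base-arm that lies in every base contributes nothing to the regret, to \eqref{eq:sep} or to $\Gamma_h$, and it does not affect the selection of the others. For the upper bounds we may therefore discard such base-arms. Every remaining base-arm lies in a circuit with at least two elements, so the threshold
\[
\tau_i(v)=\max_{\text{circuits }O\ni i}\ \min_{j\in O\setminus\{i\}}v_j
\]
is finite. It does not depend on $v_i$, it is nondecreasing in $v$, and it is $1$-Lipschitz in the maximum norm. The definitions give
\begin{gather}
\tau_i(v)\le s\iff i\notin\spn\{j\ne i:v_j>s\},\label{eq:tau1}\\
v_i>\tau_i(v)\implies i\in A(v),\qquad v_i<\tau_i(v)\implies i\notin A(v).\label{eq:tau2}
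\end{gather}
In particular, $\phi_i(\lambda)$ is nonincreasing in $\lambda_i$ and nondecreasing in $\lambda_j$ for $j\ne i$.

We first consider the Pareto part alone. For $\lambda\in\mathbb R^d$, let
\[
Z_i=\lambda_i+\tau_i(\xi-\lambda),\qquad Y_i=\max\{Z_i,1\},\qquad\phi_i^0(\lambda)=\E Y_i^{-2},\qquad J_i^0(\lambda)=\E Y_i^{-3}.
\]
Almost surely, $i\in A(\xi-\lambda)$ if and only if $\xi_i>Z_i$. Since $Z_i$ is independent of $\xi_i$, this event has probability $\phi_i^0(\lambda)$. Hence $\phi_i(\lambda)=\E_\gamma\phi_i^0(\lambda-\gamma/3)$. We define $J_i(\lambda)=\E_\gamma J_i^0(\lambda-\gamma/3)$ in the same way.

Increasing $\lambda_i$ by $x\ge0$ increases $Y_i$ by at most $x$, and $Y^{-2}-(Y+x)^{-2}\le2xY^{-3}$. Therefore
\begin{equation}\label{eq:deriv}
\phi_i(\lambda)-\phi_i(\lambda+xe_i)\le2xJ_i(\lambda).
\end{equation}

\subsection{Important Lemmas}

In the next two lemmas we relabel the base-arms so that $\lambda_1\le\dots\le\lambda_d$. For $z>1$, let
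\[
X_i(z)=\{j<i:\ \xi_j>2z\ \text{ or }\ \lambda_j\le\lambda_i-z\},\qquad q_i(z)=\sP[i\notin\spn X_i(z)].
\]
The first lemma bounds a ratio of expectations by probabilities of spanning events.

\begin{lemma}\label{lem:ratio}
For every $i\in[d]$,
\[
\frac{J_i^0(\lambda)}{\phi_i^0(\lambda)}\le\frac32\int_1^\infty\frac{q_i(z)}{z^2}\,dz.
\]
\end{lemma}

The second relates these probabilities to the base-arms that are actually selected.

\begin{lemma}\label{lem:count}
For every $N\subseteq[d]$ and $z>1$,
\[
\sum_{i\in N}\frac{q_i(z)}{4z^2}\le\sum_{i\in N}\min\Big\{\frac1{4z^2},\phi_i^0(\lambda)\Big\}+\sum_{j=1}^d\E\big[Y_j^{-2}\ind[Y_j\ge z]\big].
\]
\end{lemma}

Integrating over $z$ and then over the Gaussian part gives the main inequality.

\begin{lemma}\label{lem:sum}
For every $\lambda\in\mathbb R^d$, $N\subseteq[d]$ and $h\ge1$,
\[
\sum_{i\in N}\frac{J_i(\lambda)}{\phi_i(\lambda)}\le e\Big(\frac{3|N|}{2h}+6\sum_{i\in N}f_h(\phi_i(\lambda))+6\Psi_h(\phi(\lambda))\Big).
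\]
\end{lemma}

We apply this inequality to base-arms with $w_{t,i}\le1/2$, and use the Gaussian part for the others. This gives the following bound.

\begin{lemma}\label{lem:stability}
For every spanning set $S$ and every $t\ge1$,
\[
\E\big[\ip{\hl_t}{w_t-w_t^+}\mid\cH_t\big]\le\eta_t\Big(234\,\Gamma_{\sqrt t}(\M|S)+420\,\omega(w_t)\Big)+\min\{2k,\ de^{2-t/18}\}.
\]
\end{lemma}

\subsection{Proof of the Upper Bounds}

Lemma~\ref{lem:stability} and $\sum_{t\le T}\eta_t\le2\sqrt T$ give
\begin{equation}\label{eq:Bbound}
B_T\le468\,G_T(\M|S)+424\sum_{t=1}^T\eta_t\E\,\omega(w_t)+\sum_{t=1}^T\min\{2k,de^{2-t/18}\}.
\end{equation}
For $S=[d]$ the last two sums vanish, and \eqref{eq:dec1} gives the upper bound of Theorem~\ref{thm:main}. With the lower bound proved in Section~\ref{sec:lower}, this also gives Theorem~\ref{thm:local} for $k=0$.

Now let $k\ge1$ and let the environment be separated. Comparison with an integral bounds the last sum in \eqref{eq:Bbound} by $36k(3+\log(d/k))$. This is $O(\Lambda)$, since $d/k\le1+|S|$ and $\Delta_i\le1$.

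For $i\notin S$, put $p_t=\E w_{t,i}$ and $n_i=\sum_{t\le T}p_t$. Cauchy--Schwarz gives $\sum_t\sqrt{p_t/t}\le\sqrt{n_i\log(eT)}$. Since $t\ge p_1+\dots+p_t$, we also have $\sum_tp_t/\sqrt t\le2\sqrt{n_i}$. By Jensen's inequality and Cauchy--Schwarz,
\[
\sum_{t=1}^T\eta_t\E\,\omega(w_t)\le3\sum_{i\notin S}\sqrt{n_i\log(e|S|T)}\le3\sqrt{Q\Lambda}.
\]
Thus $B_T\le H+1272\sqrt{Q\Lambda}$, where $H=468\,G_T(\M|S)+O(\Lambda)$. Substituting this into \eqref{eq:dec2} and using the AM--GM inequality gives $Q\le2(H+C)+1272^2\Lambda$. It follows that
\[
B_T\le O\big(G_T(\M|S)+\Lambda+\sqrt{C\Lambda}\big).
\]

It remains to bound the last term of \eqref{eq:dec1}. Apply \eqref{eq:sep} to $a^*$ and an $S$-completion of $a^*$, sum over $t$, and take expectations. The optimality of $a^*$ gives $T\sum_{i\in a^*\setminus S}\Delta_i\le C$. By Cauchy--Schwarz,
\[
T|a^*\setminus S|^2\le T\sum_{i\in a^*\setminus S}\Delta_i\sum_{i\in a^*\setminus S}\frac1{\Delta_i}\le C\Lambda.
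\]
Theorem~\ref{thm:local} now follows from \eqref{eq:dec1} and the lower bound of Theorem~\ref{thm:main} applied to $\M|S$.\qed

\section{Lower Bound for Every Matroid}\label{sec:lower}

This section proves the second part of Theorem~\ref{thm:main}. Base-arms that lie in every base are allowed here. Put $h=\sqrt T$, fix a base $b$, and define
\[
\Gamma^+=\max_{x\in P}\sum_{i\notin b}f_h(x_i),\qquad\Gamma^-=\max_{x\in P}\sum_{i\in b}g_h(1-x_i).
\]
Since $G_T(\M)\le h\Gamma^++h\Gamma^-$, the next two lemmas give $G_T(\M)\le1604\,\R_T^*(\M)$. The first uses the change-of-measure argument of \citet{auer02}, with a separate scale for each base-arm.

\begin{lemma}
$\R_T^*(\M)\ge h\Gamma^+/512$.
\end{lemma}

\begin{proof}
Let $x$ attain $\Gamma^+$, let $I_0=\{i\notin b:x_i>0\}$, and put $\kappa=1/32$. For $i\in I_0$, set
\[
p_i=x_i/2,\qquad\epsilon_i=\kappa\min\{1,1/(h\sqrt{x_i})\},\qquad\nu_i=\epsilon_i(\theta_i-p_i),
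\]
where the $\theta_i$ are independent Bernoulli variables with means $p_i$. Set $\nu_i=0$ for $i\notin I_0$. Given $\theta$, the losses are independent Bernoulli variables with means $1/2-\nu_i$.

Fix a policy, and let $N_i$ be the number of rounds in which it selects $i$. Its pseudo-regret, averaged over $\theta$, equals
\begin{equation}\label{eq:bayes}
T\,\E\max_{a\in\mathcal A}\ip\nu a-\sum_{i\in I_0}\E[\nu_iN_i].
\end{equation}
If $\theta_i=1$, then $\nu_i\ge\epsilon_i/2$. Every independent subset of $\{i\in I_0:\theta_i=1\}$ extends to a base by adding elements of $b$, on which $\nu$ vanishes. By Lemma~\ref{lem:gap}, the first term of \eqref{eq:bayes} is therefore at least
\[
\frac T4\sum_{i\in I_0}\epsilon_ip_i=\frac{\kappa h}8\sum_{i\in I_0}f_h(x_i)=\frac{\kappa h\Gamma^+}8.
\]

For the second term, let $y_i=\E N_i/T$, so that $y\in P$. Fix $i\in I_0$. Let $\sP_0$ and $\sP_1$ be the joint laws of $(\theta_j)_{j\ne i}$ and the observed history, given $\theta_i=0$ and $\theta_i=1$ respectively. The two possible means of base-arm $i$ lie in $[1/4,3/4]$ and differ by $\epsilon_i$. The chain rule gives $\mathrm{KL}(\sP_0\|\sP_1)\le\frac{16}3\epsilon_i^2\,\E_0N_i$. Also $(1-p_i)\E_0N_i\le Ty_i$. By Pinsker's inequality,
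\begin{align*}
\E[\nu_iN_i]&=\epsilon_ip_i(1-p_i)(\E_1N_i-\E_0N_i)\\
&\le\epsilon_i^2p_iT\sqrt{\tfrac83Ty_i}\ \le\ \kappa^2h\min\{h^2x_i,1\}\sqrt{y_i}.
\end{align*}
If $y_i\ge h^{-2}$, then $\min\{h^2x_i,1\}\sqrt{y_i}\le f_h(y_i)$. Otherwise this product is at most $\min\{hx_i,1/h\}\le f_h(x_i)$. The sum in \eqref{eq:bayes} is thus at most $2\kappa^2h\Gamma^+$. Finally, $\kappa/8-2\kappa^2=1/512$.
\end{proof}

\begin{lemma}
$\R_T^*(\M)\ge h\Gamma^-/1092$.
\end{lemma}

\begin{proof}
Let $x$ attain $\Gamma^-$, and put $y_i=1-x_i$. Then $y$ lies in the base polytope of the dual matroid. Draw independent uniform signs $\sigma_{t,i}$ before play begins. Set $\ell_{t,i}=(1+\sigma_{t,i})/2$ for $i\in b$, and $\ell_{t,i}=1/2$ for $i\notin b$. Averaged over the signs, every policy has total loss $mT/2$.

Write $W_i=\sum_t\sigma_{t,i}$. If $I\subseteq b$ is independent in the dual, it extends to a dual base by adding elements of the dual base $[d]\setminus b$. The complement is a base $a$ with $a\cap b=b\setminus I$. Its total loss is
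\[
\frac{mT}2+\frac12\sum_{i\in b}W_i-\frac12\sum_{i\in I}W_i.
\]
The regret, averaged over these deterministic loss sequences, is therefore at least $\frac12\E\max_I\sum_{i\in I}W_i$.

For $i\in b$ with $y_i>0$, let $s_i=hg_h(y_i)/(5y_i)$. The events $\{W_i\ge s_i\}$ are independent, and by Lemma~\ref{lem:rad} they have probabilities at least $e^{-4}y_i$. Thin them so that equality holds, and apply Lemma~\ref{lem:gap} to the dual matroid. The average regret is then at least
\[
\frac14\sum_ie^{-4}y_is_i=\frac{h\Gamma^-}{20e^4}\ge\frac{h\Gamma^-}{1092}.\qedhere
\]
\end{proof}

\section{Proofs for Regret Decomposition}\label{sec:decomp}

We prove Lemma~\ref{lem:decomp}. Let $r\sim\mathcal D$ be independent of the whole interaction. Put $h_t=\sqrt t$ and $\delta_t=h_t-h_{t-1}$, so that $\delta_t$ is nonincreasing and $\delta_t\le\eta_t$. Define
\[
V(s,L)=\max_{a\in\mathcal A}\ip{sr-L}a,\qquad V^S(s,L)=\max_{a\in\mathcal A,\ a\subseteq S}\ip{sr-L}a.
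\]
Let $u_t$, $u_t^+$ and $u_t^S$ be the greedy maximizers in $V(h_t,\hL_t)$, $V(h_t,\hL_{t+1})$ and $V^S(h_t,\hL_t)$. Averaging the first two over $r$ gives $w_t$ and $w_t^+$. Write $w_t^S=\E_ru_t^S$.

Deleting the base-arms outside $S$ only shrinks the set scanned before each $j\in S$. Hence $u_t^S$ is an $S$-completion of $u_t$. By Lemma~\ref{lem:tails} and \eqref{eq:compl},
\begin{equation}\label{eq:localpen}
\E_r\ip r{u_t-u_t^S}\le3\sum_{i\notin S}\sqrt{w_{t,i}}+\sum_{j\in S}g(w_{t,j}^S-w_{t,j})\le4\,\omega(w_t).
\end{equation}

We next use the be-the-leader argument \citep{kv05}. The definitions of $u_t^+$ and $u_t$ give
\[
V(h_t,\hL_{t+1})\le V(h_t,\hL_t)-\ip{\hl_t}{u_t^+}\le V(h_{t-1},\hL_t)+\delta_t\ip r{u_t}-\ip{\hl_t}{u_t^+}.
\]
Since $V(0,0)=0$, summing over $t$ yields
\begin{equation}\label{eq:btl}
V(h_T,\hL_{T+1})\le\sum_{t=1}^T\big(\delta_t\ip r{u_t}-\ip{\hl_t}{u_t^+}\big).
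\end{equation}

\paragraph{Inequality \eqref{eq:dec2}}
In this paragraph, set $h_{T+1}=h_T$ and $\delta_{T+1}=0$. For $t\le T$, evaluating the objective at $u_t^S$ gives
\[
V^S(h_{t+1},\hL_{t+1})\ge V^S(h_t,\hL_t)+\delta_{t+1}\ip r{u_t^S}-\ip{\hl_t}{u_t^S}.
\]
The numbers $\delta_t-\delta_{t+1}$ are nonnegative and sum to $h_1=1$. Hence $V^S(h_1,0)\ge\sum_t(\delta_t-\delta_{t+1})\ip r{u_t^S}$. Adding these inequalities gives
\[
V^S(h_T,\hL_{T+1})\ge\sum_{t=1}^T\big(\delta_t\ip r{u_t^S}-\ip{\hl_t}{u_t^S}\big).
\]
Since $V^S\le V$, comparison with \eqref{eq:btl} shows that
\[
\sum_{t=1}^T\ip{\hl_t}{u_t-u_t^S}\le\sum_{t=1}^T\ip{\hl_t}{u_t-u_t^+}+\sum_{t=1}^T\delta_t\ip r{u_t-u_t^S}.
\]
The right side has expectation at most $B_T$, by \eqref{eq:localpen}. The left side has expectation $\E\sum_t\ip{\mu_t}{u_t-u_t^S}$ by \eqref{eq:moments}, and this is at least $Q-C$ by \eqref{eq:sep}.

\paragraph{Inequality \eqref{eq:dec1}}
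Put $h=\sqrt T$, $\bar L=\E\sum_t\ell_t\in[0,h^2]^d$ and $u=u_1^S$. The base $u$ maximizes $\ip r\cdot$ among the bases contained in $S$, so $\ip r{u_t^S}\le\ip ru$ for all $t$.

Let $a$ be any base that depends only on $r$. Insert $V(h,\hL_{T+1})\ge\ip{hr-\hL_{T+1}}a$ into \eqref{eq:btl} and take expectations. We have $\E\ip{\hl_t}{u_t}=\E\ip{\ell_t}{a_t}$ and $\E\ip{\hL_{T+1}}a=\E\ip{\bar L}a$. With \eqref{eq:localpen}, this gives
\begin{equation}\label{eq:comparator}
\R(T)\le B_T+\E\big[h\ip r{u-a}+\ip{\bar L}{a-a^*}\big].
\end{equation}

We choose $a$ so that it agrees with $u$ where the perturbation is extreme. Let
\[
E=\{i\in u\setminus a^*:r_i>h\}\cup\{j\in a^*\setminus u:r_j<-h\}.
\]
Start from $a=a^*$. While $a$ and $u$ disagree on some element of $E$, exchange an element of $a\setminus u$ for one of $u\setminus a$, with that element as one of the two. The exchange property allows this to be done so that $a$ remains a base.

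There are at most $|E|$ exchanges, and each increases $\ip{\bar L}a$ by at most $h^2$. At the end, $u\setminus a\subseteq(u\setminus a^*)\setminus E$ and $a\setminus u\subseteq(a^*\setminus u)\setminus E$. Writing $r^+$ and $r^-$ for positive and negative parts, we obtain
\[
h\ip r{u-a}+\ip{\bar L}{a-a^*}\le h\sum_{i\in u\setminus a^*}\min\{r_i^+,h\}+h\sum_{j\in a^*\setminus u}\min\{r_j^-,h\}.
\]
Let $x=\E u\in P_S$. By Lemma~\ref{lem:tails}, the right side has expectation at most
\[
3h\Big(\sum_{i\notin a^*}f_h(x_i)+\sum_{j\in a^*}g_h(1-x_j)\Big).
\]
Replacing $a^*$ by an $S$-completion changes $2|a^*\setminus S|$ of the terms, each of which lies in $[0,1]$. After the replacement, Lemma~\ref{lem:mid} bounds the bracket by $4\Gamma_h(\M|S)$. Substituting into \eqref{eq:comparator} proves \eqref{eq:dec1}.\qed

\section{Analysis on Stability Term}\label{sec:stabproof}

\subsection{Proof of Lemma~\ref{lem:ratio}}

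We use sprinkling, a standard device from percolation theory. Let $U=Y_i^{-2}\in(0,1]$. We claim that for $z>1$ and $p>0$,
\begin{equation}\label{eq:sprinkle}
\sP[U\ge p+z^{-2}]\le q_i(z)\,\sP[U\ge p].
\end{equation}
We may assume that $p+z^{-2}\le1$. Put $s=(p+z^{-2})^{-1/2}$ and $s'=p^{-1/2}$, so that $1\le s<s'$ and $s<z$. Define $R_s=\{j\ne i:\xi_j>s+\lambda_j-\lambda_i\}$, and define $R_{s'}$ in the same way. By \eqref{eq:tau1},
\[
\{U\ge p+z^{-2}\}=\{i\notin\spn R_s\},\qquad\{U\ge p\}=\{i\notin\spn R_{s'}\}.
\]

Let $X$ be a random set, independent of $\xi$, that contains each $j\ne i$ independently with probability
\[
\pi_j=1-\frac{F(s+\lambda_j-\lambda_i)}{F(s'+\lambda_j-\lambda_i)},
\]
where $0/0=0$. Then $R_s$ has the same law as $R_{s'}\cup X$. If this union does not span $i$, then neither of its parts does. By independence,
\[
\sP[i\notin\spn R_s]\le\sP[i\notin\spn R_{s'}]\ \sP[i\notin\spn X].
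\]
For $j<i$ we have $\lambda_j\le\lambda_i$. Since $F$ is log-concave,
\[
\pi_j\ge1-\frac{F(s)}{F(s')}\ge F(s')-F(s)=z^{-2}\ge\sP[\xi_j>2z].
\]
If $\lambda_j\le\lambda_i-z$, then $s+\lambda_j-\lambda_i<0$ and $\pi_j=1$. Thus $X$ can be coupled to contain a copy of $X_i(z)$, which proves \eqref{eq:sprinkle}.

Integrating \eqref{eq:sprinkle} over $p>0$ gives $\E(U-z^{-2})^+\le q_i(z)\,\E U$. For $U\in(0,1]$, direct integration shows that
\[
U^{3/2}=\frac32\int_1^\infty\frac{(U-z^{-2})^+}{z^2}\,dz.
\]
The lemma follows by taking expectations, since $\E U^{3/2}=J_i^0(\lambda)$ and $\E U=\phi_i^0(\lambda)$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

Define the random set
\[
D=\{i\in N:\ \xi_i>2z\ \text{ and }\ i\notin\spn X_i(z)\}.
\]
Since $X_i(z)$ is independent of $\xi_i$, the left side of the lemma equals $\E|D|$. Let $v=\xi-\lambda$, whose coordinates are almost surely distinct. Define $v'\le v$ by
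\[
v_j'=\begin{cases}2z-\lambda_j,&j\in D,\\ \min\{\xi_j,z\}-\lambda_j,&j\notin D.\end{cases}
\]

We first show that $D\subseteq A(v')$. Suppose that $i\in D$ and that $j$ is scanned before $i$ under $v'$. If $j\in D$, then $\xi_j>2z$, and $j<i$ by the ordering of $\lambda$ and the rule for ties. If $j\notin D$, then $z-\lambda_j\ge v_j'\ge2z-\lambda_i$, so $\lambda_j\le\lambda_i-z$. In both cases $j\in X_i(z)$. Since $X_i(z)$ does not span $i$, the greedy algorithm keeps $i$.

All bases have the same size, so
\begin{equation}\label{eq:Dcount}
|D|\le|D\cap A(v)|+|A(v')\setminus A(v)|=|D\cap A(v)|+|A(v)\setminus A(v')|.
\end{equation}
A base-arm $i\in N$ lies in $D\cap A(v)$ with probability at most $\min\{1/(4z^2),\phi_i^0(\lambda)\}$.

Now let $j\in A(v)\setminus A(v')$. By \eqref{eq:tau2} and the monotonicity of $\tau_j$,
\[
v_j'\le\tau_j(v')\le\tau_j(v)<v_j.
\]
We have $j\notin D$ and $v_j'\ne v_j$, so $v_j'=z-\lambda_j$. The display therefore gives $z\le Z_j<\xi_j$. This event has probability $\E[Y_j^{-2}\ind[Y_j\ge z]]$. Taking expectations in \eqref{eq:Dcount} completes the proof.\qed

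\subsection{Proof of Lemma~\ref{lem:sum}}

\paragraph{Pareto Part}
Abbreviate $\phi_j^0=\phi_j^0(\lambda)$. In Lemma~\ref{lem:ratio}, use $q_i(z)\le1$ for $z>h$, and use Lemma~\ref{lem:count} for $z\le h$. This gives
\[
\sum_{i\in N}\frac{J_i^0(\lambda)}{\phi_i^0}\le\frac{3|N|}{2h}+6\sum_{i\in N}\int_1^h\min\Big\{\frac1{4z^2},\phi_i^0\Big\}dz+6\sum_{j=1}^d\E\Big[\frac{\min\{Y_j,h\}-1}{Y_j^2}\Big].
\]
The integral is at most $h\phi_i^0$. It is also at most the integral over $(0,\infty)$, which equals $\sqrt{\phi_i^0}$. So it is at most $f_h(\phi_i^0)$.

The last expectation is at most $h\phi_j^0$. By Jensen's inequality it is also at most
\[
\E[Y_j^{-1}-Y_j^{-2}]\le\sqrt{\phi_j^0}-\phi_j^0\le\min\Big\{\sqrt{\phi_j^0},\ 1-\phi_j^0\Big\}.
\]
Since $g_h(y)\ge y$, it is at most $\psi_h(\phi_j^0)$. Hence, for every $\lambda$,
\begin{equation}\label{eq:pareto}
\sum_{i\in N}\frac{J_i^0(\lambda)}{\phi_i^0(\lambda)}\le\frac{3|N|}{2h}+6\sum_{i\in N}f_h(\phi_i^0(\lambda))+6\Psi_h(\phi^0(\lambda)).
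\end{equation}

\paragraph{Gaussian Part}
If $\lambda$ changes by a vector $\zeta$, then $Z_i$ changes by at most $|\zeta_i|+\max_{j\ne i}|\zeta_j|\le\sqrt2\|\zeta\|_2$. The same bound holds for $\log Y_i$. Consequently, the functions $\log J_i^0(\lambda-\gamma/3)$ and $\log\phi_i^0(\lambda-\gamma/3)$ are $\sqrt2$-Lipschitz in $\gamma$. Lemma~\ref{lem:gauss} and Jensen's inequality give, respectively,
\[
J_i(\lambda)\le e\cdot\exp\E\log J_i^0(\lambda-\gamma/3),\qquad\phi_i(\lambda)\ge\exp\E\log\phi_i^0(\lambda-\gamma/3).
\]
Dividing and applying Jensen's inequality again, we obtain
\[
\frac{J_i(\lambda)}{\phi_i(\lambda)}\le e\,\E\Big[\frac{J_i^0(\lambda-\gamma/3)}{\phi_i^0(\lambda-\gamma/3)}\Big].
\]
Sum over $i\in N$, apply \eqref{eq:pareto} at $\lambda-\gamma/3$, and use the concavity of $f_h$ and $\psi_h$.\qed

\subsection{Proof of Lemma~\ref{lem:stability}}

We condition on $\cH_t$ and omit the index $t$. Put
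\[
h=\sqrt t=1/\eta,\qquad\lambda=\eta\hL,\qquad\varepsilon=e^{2-h^2/18},\qquad s_i=\E[\hl_i(w_i-w_i^+)].
\]
Since $\hl\ge0$, the monotonicity of $\phi_i$ gives
\begin{equation}\label{eq:onecoord}
w_i^+\ge\phi_i(\lambda+\eta\hl_ie_i).
\end{equation}

\subsubsection{Base-Arms with $w_i\le1/2$}

If $w_i<\eta^2$, then Lemma~\ref{lem:elem}(b) gives
\begin{equation}\label{eq:tiny}
s_i\le w_i\E\hl_i\le w_i=\eta f_h(w_i)\le\sqrt2\,\eta\psi_h(w_i).
\end{equation}
Let $N=\{i:\eta^2\le w_i\le1/2\}$. By \eqref{eq:onecoord}, \eqref{eq:deriv} and \eqref{eq:moments}, we have $s_i\le4\eta J_i(\lambda)/w_i$. For $i\in N$ we also have $1/h\le f_h(w_i)\le\sqrt2\psi_h(w_i)$. Lemma~\ref{lem:sum} therefore yields
\begin{equation}\label{eq:mid}
\sum_{i\in N}s_i\le4e\big(\tfrac{15}2\sqrt2+6\big)\eta\Psi_h(w)\le181\,\eta\Psi_h(w).
\end{equation}

\subsubsection{Base-Arms with $w_i>1/2$}

Let $y(x)=1-\phi_i(\lambda+xe_i)$, $y_0=y(0)=1-w_i$ and $y^+=1-w_i^+$. Then $s_i=\E[\hl_i(y^+-y_0)]$, and $y^+\le y(\eta\hl_i)$ by \eqref{eq:onecoord}.

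Let $\Phi$ be the standard normal distribution function. The variable $W=\lambda_i+\tau_i(r-\lambda)-\xi_i$ is independent of $\gamma_i$, so $y(x)=\E\Phi(3(x+W))>0$. By \eqref{eq:gausstail},
\[
\Phi'(z)=\E[\gamma_i\ind[\gamma_i>-z]]\le\sqrt2\,g(\Phi(z)).
\]
Using $\Phi'\le1/\sqrt{2\pi}$ and the concavity of $g$, we get
\begin{equation}\label{eq:ode}
0\le y'(x)\le1.2,\qquad(\log y)'(x)\le\sqrt{18\log(e/y(x))}.
\end{equation}

On the event $\{i\in a_t,\ K_i\ge2\}$, the first bound gives $\hl_i(y^+-y_0)\le1.2\,\eta K_i^2$. The contribution of this event to $s_i$ is at most
\[
1.2\,\eta w_i\Big(\frac{2-w_i}{w_i^2}-w_i\Big)=1.2\,\eta\,y_0\,\frac{2+w_i+w_i^2}{w_i}\le7\eta y_0\le7\eta\,g_h(y_0).
\]

Outside this event, $\hl_i\le1$, so $y^+\le y(\eta)$ and $\hl_i(y^+-y_0)\le\max\{y^+-y_0,0\}$. We distinguish two cases.
\begin{itemize}
\item Suppose that $y_0\ge\varepsilon/e$. Then $\theta:=\eta\sqrt{18\log(e/y_0)}\le1$, and $g_h(y_0)=g(y_0)$. By \eqref{eq:ode}, $y(\eta)\le y_0e^\theta\le y_0(1+2\theta)$. Hence $y^+-y_0\le9\eta\,g_h(y_0)$.
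\item Suppose that $y_0<\varepsilon/e$. By \eqref{eq:ode}, $(\log y)'(x)\le h$ whenever $y(x)\ge\varepsilon/e$. Hence $y(\eta)\le\varepsilon$, and $y^+-y_0\le\min\{y^+,\varepsilon\}$.
\end{itemize}
Since $16\sqrt2<23$, Lemma~\ref{lem:elem}(b) gives, in both cases,
\begin{equation}\label{eq:large}
s_i\le23\,\eta\psi_h(w_i)+\E\min\{1-w_i^+,\varepsilon\}.
\end{equation}

\subsubsection{Restriction to $S$}

Adding \eqref{eq:tiny}, \eqref{eq:mid} and \eqref{eq:large} gives
\begin{equation}\label{eq:total}
\sum_{i=1}^ds_i\le210\,\eta\Psi_h(w)+\E\sum_{i:w_i>1/2}\min\{1-w_i^+,\varepsilon\}.
\end{equation}
By Lemma~\ref{lem:completion}, $\Psi_h(w)\le\Gamma_h(\M|S)+2\omega(w)$.

To bound the last sum, use the same lemma to choose $x,x^+\in P_S$ that dominate $w$ and $w^+$, respectively, on $S$. For $j\in S$ with $w_j>1/2$ we have $x_j>1/2$, and Lemma~\ref{lem:elem}(c) gives
\[
\min\{1-w_j^+,\varepsilon\}\le6\eta\,g_h(1-x_j^+)+\min\{x_j^+-w_j^+,\varepsilon\}.
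\]
By Lemma~\ref{lem:mid}, the first terms on the right sum to at most $24\eta\,\Gamma_h(\M|S)$. The second terms sum to at most $\sum_{i\notin S}w_i^+\le k$. The terms of the last sum in \eqref{eq:total} with $i\notin S$ also sum to at most $k$. These last two groups contain at most $d$ terms in total, each at most $\varepsilon$. The last sum in \eqref{eq:total} is therefore at most $24\eta\,\Gamma_h(\M|S)+\min\{2k,d\varepsilon\}$, which proves the lemma.\qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:elem}
Let $h\ge1$ and $x\in[0,1]$.
\begin{enumerate}
\item[(a)] Each of $g$, $f_h$ and $g_h$ is concave and nondecreasing, and its value at $x$ lies between $x$ and $\sqrt x$. In particular, these functions are subadditive and $\psi_h$ is concave.
\item[(b)] If $x\le1/2$, then $f_h(x)\le\sqrt2\psi_h(x)$. If $x\ge1/2$, then $g_h(1-x)\le\sqrt2\psi_h(x)$.
\item[(c)] $\min\{x,e^{2-h^2/18}\}\le6g_h(x)/h$.
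\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $L=\log(e/x)\ge1$, the derivative $g'(x)=\sqrt L-1/(2\sqrt L)$ is positive and decreasing in $x$. Also $xL\le1$. The remaining claims follow from the definitions.

(b) For $x\le1/2$, part (a) gives $f_h(x)\le1/\sqrt2\le\sqrt2(1-x)\le\sqrt2g_h(1-x)$. The other case is symmetric.

(c) Assume $x>0$, and let $z$ be the left side. Then $\log(e/z)\ge\max\{1,h^2/18-1\}\ge h^2/36$. Hence $g_h(x)\ge g_h(z)\ge zh/6$.
\end{proof}

\begin{lemma}\label{lem:mid}
For $x,x'\in P_S$ and $h\ge1$,
\[
\sum_{i:x_i'\le1/2}f_h(x_i)+\sum_{i:x_i'>1/2}g_h(1-x_i)\le4\Gamma_h(\M|S).
\]
\end{lemma}

\begin{proof}
Let $\bar x=(x+x')/2\in P_S$, and suppose that $x_i'\le1/2$. Since $\bar x_i\ge x_i/2$, we have $f_h(x_i)\le2f_h(\bar x_i)$. Since $1-\bar x_i\ge1/4$, we have $f_h(x_i)\le1\le4g_h(1-\bar x_i)$. Thus $f_h(x_i)\le4\psi_h(\bar x_i)$. Symmetrically, $g_h(1-x_i)\le4\psi_h(\bar x_i)$ when $x_i'>1/2$. Now sum over $i$.
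\end{proof}

\begin{lemma}\label{lem:completion}
For every $w\in P$ there is $x\in P_S$ with $x_j\ge w_j$ for all $j\in S$. Every such $x$ satisfies
\begin{equation}\label{eq:compl}
\sum_{j\in S}g(x_j-w_j)\le\omega(w).
\end{equation}
Moreover, $\Psi_h(w)\le\Gamma_h(\M|S)+2\omega(w)$ for all $h\ge1$.
\end{lemma}

\begin{proof}
To obtain $x$, write $w$ as a convex combination of bases and replace each by an $S$-completion.

Put $\sigma=\sum_{i\notin S}w_i=\sum_{j\in S}(x_j-w_j)$. If $\sigma=0$, then \eqref{eq:compl} is trivial. Otherwise, the concavity of $g$ and the bound $w_i\le\sigma$ for $i\notin S$ give
\[
\sum_{j\in S}g(x_j-w_j)\le\sigma\sqrt{\log\frac{e|S|}\sigma}\le\sum_{i\notin S}\Big(g(w_i)+w_i\sqrt{\log|S|}\Big)\le\omega(w).
\]
For $j\in S$, the monotonicity of $f_h$ and the subadditivity of $g_h$ give $\psi_h(w_j)\le\psi_h(x_j)+g(x_j-w_j)$. For $i\notin S$ we have $\psi_h(w_i)\le\sqrt{w_i}$. Summing proves the last claim.
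\end{proof}

\begin{lemma}\label{lem:tails}
Let $r=\xi+\gamma/3\sim\mathcal D$, and let $E$ be any event with probability $p$. Then
\begin{equation}\label{eq:gausstail}
\E[\gamma_i^+\ind_E]\le\sqrt2\,g(p),\qquad\E[\gamma_i^-\ind_E]\le\sqrt2\,g(p).
\end{equation}
Consequently, $\E[r_i^+\ind_E]\le3\sqrt p$ and $\E[r_i^-\ind_E]\le g(p)$. For $h\ge1$,
\[
\E[\min\{r_i^+,h\}\ind_E]\le3f_h(p),\qquad\E[\min\{r_i^-,h\}\ind_E]\le g_h(p).
\]
\end{lemma}

\begin{proof}
Let $E'$ be an event with probability $p'>0$. Jensen's inequality gives $\exp(\theta\E[\gamma_i\mid E'])\le e^{\theta^2/2}/p'$ for all $\theta>0$. Optimizing over $\theta$ gives $\E[\gamma_i\ind_{E'}]\le p'\sqrt{2\log(1/p')}\le\sqrt2g(p')$. Taking $E'=E\cap\{\gamma_i>0\}$ proves the first part of \eqref{eq:gausstail}, and the second is symmetric.

For the Pareto variable, $\E[\xi_i\ind_E]\le\int_0^ps^{-1/2}ds=2\sqrt p$. The remaining claims follow from $r_i^+\le\xi_i+\gamma_i^+/3$, $r_i^-\le\gamma_i^-/3$ and $g(p)\le\sqrt p$.
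\end{proof}

\begin{lemma}[{Gaussian concentration; \citealp[Theorem~5.5]{blm13}}]\label{lem:gauss}
Let $\gamma$ be a standard normal vector, and let $\varphi$ be $L$-Lipschitz in the Euclidean norm. Then $\E e^{\varphi(\gamma)}\le\exp(\E\varphi(\gamma)+L^2/2)$.
\end{lemma}

The next lemma is a weak form of the correlation gap inequality, which holds with the constant $1-1/e$ \citep{ccpv07}. We include its short proof.

\begin{lemma}\label{lem:gap}
Let $x$ lie in the base polytope of a matroid, and let $0\le p\le x$ and $c\ge0$. Let $\rho(X)$ be the largest $c$-weight of an independent subset of $X$. If $R$ contains each $i$ independently with probability $p_i$, then $\E\rho(R)\ge\frac12\sum_ic_ip_i$.
\end{lemma}

\begin{proof}
By thinning a random base with marginals $x$, construct a random independent set $I$ with marginals $p$, drawn independently of $R$. The weighted rank function $\rho$ is monotone and submodular. With $R_i=R\cap[i-1]$, it follows that
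\[
\sum_ic_ip_i=\E\rho(I)\le\E\rho(R\cup I)\le\E\rho(R)+\sum_ip_i\,\E\big[\rho(R_i\cup\{i\})-\rho(R_i)\big]=2\,\E\rho(R).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rad}
Let $W$ be a sum of $T$ independent uniform signs, and let $h=\sqrt T$ and $y\in(0,1]$. Then $\sP[W\ge hg_h(y)/(5y)]\ge e^{-4}y$.
\end{lemma}

\begin{proof}
A sum of $n$ signs has second moment $n$ and fourth moment at most $3n^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$.

Let $L=\log(e/y)$ and $q=\min\{\lceil L/3\rceil,T\}$. Split the signs into $q$ blocks, each of length at least $T/(2q)$. With probability at least $e^{-3q}\ge e^{-4}y$, every block satisfies the above bound. On that event,
\[
W\ge\sqrt{qT/8}\ge\sqrt{T\min\{L,T\}/24}\ge hg_h(y)/(5y).\qedhere
\]
\end{proof}

\end{document}
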